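# From Defective Cliques to Polynomial Budgets: Output-Polynomial Search for Nonnegative Systems of Bounded Degree and Rank

Claude

*Autonomous unpublished manuscript*

A $k$-defective clique is a $0/1$ solution of one quadratic inequality: the number of missing edges must stay within a budget $k$. We study the general problem behind this model, which is to list the maximal integer points of a box that satisfy a system of polynomial inequalities with nonnegative coefficients. We prove that these points can be listed in lexicographic order in incremental polynomial time whenever the degree $r$ and the rank $q$ of the system are fixed. This covers every fixed number of inequalities of fixed degree, with arbitrary nonnegative coefficients, budgets and box sizes written in binary. To our knowledge, the best published guarantee for this class is quasi-polynomial. For degree two and fixed rank, we obtain polynomial delay and polynomial space simultaneously. Both algorithms rest on a reconstruction theorem: every maximal solution is determined by at most $r-1$ earlier ones and logarithmically many additional bits. Applications include weighted defective cliques, maximal cliques of uncertain graphs, and partial transversals of hypergraphs with bounded edge size. Dropping either the degree bound or the rank bound would solve hypergraph dualization in output-polynomial time. Allowing negative coefficients rules out such an algorithm unless P = NP, even for one monotone quadratic inequality.

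CCS Concepts: • **Theory of computation → Design and analysis of algorithms**.

Additional Key Words and Phrases: Defective clique, Polynomial inequality, Output-sensitive enumeration, Reverse search

## 1 Introduction

Many models of a cohesive group in a network charge a cost for each imperfection and bound the total. A $k$-defective clique [21] pays one unit for each missing edge. A clique in an uncertain graph [16] pays the negative logarithm of the probability of each edge. In a multilayer network, each layer can have its own budget, and in a hypergraph, costs are charged to larger tuples. Each of these models is a system of polynomial inequalities with nonnegative coefficients.

Our starting point is the work of Dai, Li, Cui and Wang [6] on the maximum $k$-defective clique. They identify redundant branches as a main source of inefficiency, and remove many of them by exchange arguments that weigh the missing edges at a vertex against the remaining budget. Their algorithm takes $O^*(\gamma_k^n)$ time, where $\gamma_k<2$ tends to $2$ as $k$ grows. This leaves a basic question. Can redundancy be removed altogether, so that the cost of the search is polynomial in the number of maximal solutions, however large the budget is? If so, which features of the model make this possible?

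The answer is classical at two extremes. With a zero budget, the constraint simply forbids certain sets. Maximal solutions can then be listed with polynomial delay if these sets are pairs [12, 18], and in incremental polynomial time if they have bounded size [8]. With a single linear budget, sorting the items by weight gives an efficient algorithm [13]. A positive nonlinear budget defeats both methods. Removing one vertex can make room for many others, and the cost of a vertex depends on the rest of the solution. The general technique for such constraints reduces them to hypergraph dualization [3, 4, 9], which yields quasi-polynomial bounds [10] and stores all solutions found so far.

Table 1. Guarantees for listing maximal solutions

| Constraints | Guarantee |
|---|---|
| Cliques [18] | Polynomial delay and space |
| One linear $0/1$ inequality [13] | Polynomial time per solution |
| Forbidden sets of bounded size [8] | Incremental polynomial time |
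| $k$-defective cliques, constant $k$ [7] | Polynomial delay |
| Monotone linear systems [3], partial transversals [4], classes of polynomial systems [9] | Incremental quasi-polynomial time |
| Nonnegative systems of fixed degree and rank (Theorem 3.3) | **Incremental polynomial time** |
| Nonnegative quadratic systems of fixed rank (Theorem 4.1) | **Polynomial delay and space** |

**Contribution.** We answer the question for all systems with nonnegative coefficients, bounded degree and bounded rank. The rank is the dimension of the linear span of the polynomials, so it never exceeds the number of inequalities. Consider $m$ inequalities in $n$ bounded integer variables, with degree at most $r\ge2$, rank $q$ and input length $I$.

*A reconstruction theorem.* Every maximal solution can be computed from at most $r-1$ lexicographically larger maximal solutions and $O(qr\log(n+m))$ additional bits (Theorem 3.2). The number of bits is independent of the coefficients, the budgets and the ranges of the variables. The main tool is a balancing rule, which lowers a solution until the remaining budget matches the cost of a variable worth exchanging.

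*Two search algorithms.* The first $t$ maximal solutions in decreasing lexicographic order can be listed in $t^{r-1}I^{O(qr)}$ time (Theorem 3.3). For $r=2$, a second algorithm lists all maximal solutions with delay and space $I^{O(q)}$ (Theorem 4.1).

*Applications and limits.* We derive algorithms for several cohesive subgraph models. For example, a maximum $k$-defective clique can be found in linear space and $N\cdot n^{O(1)}$ time, where $N$ is the number of maximal $k$-defective cliques and the exponent does not depend on $k$. We also identify an obstacle to removing each of the three hypotheses.

The results are theoretical. The polynomials in our bounds have large degrees, and the algorithm for $r\ge3$ may use exponential space.

## 2 Problem Definition

Let $[n]=\{1,\dots,n\}$, let $e_u$ be the $u$-th unit vector, and let $|x|=\sum_u|x_u|$. Inequalities between vectors are coordinatewise. We write $x\succ y$ if $x$ is larger than $y$ in the first coordinate where they differ.

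*Definition 1 (Budget system). A budget system consists of bounds $c\in\mathbb Z_{\ge0}^n$, budgets $k\in\mathbb Z_{\ge0}^m$, and polynomials $f=(f_1,\dots,f_m)$ in $n$ variables with nonnegative integer coefficients and $f(0)=0$. An integer vector $x$ is feasible if $0\le x\le c$ and $f(x)\le k$. A solution is a feasible vector that is maximal under $\le$.*

The polynomials are given as lists of monomials, and all numbers are in binary. Throughout, $r\ge2$ bounds their total degrees. Each monomial has a vector of coefficients in $\mathbb R^m$. Let $L$ be the span of these vectors. Its dimension $q$ is the rank of the system, and we may assume $q\ge1$. Every value $f(x)$ lies in $L$.

Table 2. Notation

| Notation | Meaning |
|---|---|
| $s(x)=k+\mathbf 1-f(x)$ | Slack vector, positive when $x$ is feasible |
| $\Delta_uf(x)=f(x+e_u)-f(x)$ | Cost of raising coordinate $u$ |
| $\nabla_uf(x)=f(x)-f(x-e_u)$ | Saving from lowering coordinate $u$, defined as $0$ if $x_u=0$ |
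| $\lVert z\rVert_\sigma=\max_j z_j/\sigma_j$ | Size of a cost $z\ge0$ relative to a slack $\sigma>0$ |

If $x$ is feasible and $x_u<c_u$, then $x+e_u$ is infeasible exactly when $\lVert\Delta_uf(x)\rVert_{s(x)}\ge1$. If $x$ and $y$ are feasible, then $f(y)-f(x)\le s(x)$.

*Property 1 (Hereditary). If $y$ is feasible and $x$ is an integer vector with $0\le x\le y$, then $x$ is feasible.*

For feasible $x$, the *completion* $\mathrm{comp}(x)$ is obtained by raising coordinates $1,\dots,n$ in turn, each as far as feasibility allows. Binary search computes it in polynomial time. By Property 1, it is the lexicographically largest feasible vector above $x$, and hence a solution.

*Definition 2 (Seed). A seed of a solution $T$ is a feasible vector $x$ with $\mathrm{comp}(x)=T$.*

*Property 2 (Seeds). Let $T$ be a solution and let $x$ be an integer vector with $0\le x\le T$.*

1. *If $x$ is a seed of $T$, so is every integer vector between $x$ and $T$.*
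2. *If $x$ is not a seed of $T$, then $\mathrm{comp}(x)\succ T$.*
3. *Suppose that $x$ is a seed of $T$, that $p\in[n]$, and that $x_u=T_u$ for all $u<p$. Then $x+e_u$ is infeasible for every $u<p$. Raising $x_p$ as far as feasibility allows gives another seed of $T$.*

PROOF. The first two statements follow because $\mathrm{comp}(x)$ is the lexicographically largest feasible vector above $x$. In the third, the completion procedure leaves all coordinates before $p$ unchanged, so none of them can be raised. It next raises coordinate $p$, producing a vector between $x$ and $T$. □

**Problem definition.** Given a budget system, output every solution exactly once. An algorithm is *output-polynomial* if its total time is polynomial in $I$ and the number of solutions. It runs in *incremental polynomial time* if, after $t$ outputs, it produces the next output or stops in time polynomial in $I$ and $t$. It has *polynomial delay* if that time is polynomial in $I$ alone.

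## 3 A New Search Framework

For cliques, a solution is recovered from an earlier one by adding a vertex, deleting its non-neighbors, truncating and completing [12, 18]. This section develops a replacement that works for budget systems.

### 3.1 Bounds on Marginal Costs

The first lemma collects what we need from nonnegativity and bounded degree. For indices $v_1,\dots,v_{r-1}\in[n]$, not necessarily distinct, define
$$g_u=(\Delta_u\Delta_{v_1}\cdots\Delta_{v_{r-1}}f)(0)\in L\qquad(u\in[n]).\tag{1}$$

*Lemma 1. Let $0\le x\le y$ be integer vectors and let $D=f(y)-f(x)$.*

*(a) $0\le\Delta_uf(x)\le\Delta_uf(y)$ and $0\le\nabla_uf(x)\le\nabla_uf(y)$ for all $u$.*

*(b) $\sum_u(y_u-x_u)\Delta_uf(x)\le D$.*

*(c) Both $\sum_u(y_u-x_u)\nabla_uf(y)$ and $\sum_ux_u(\nabla_uf(y)-\nabla_uf(x))$ are at most $rD$.*

*(d) If $F=e_{v_1}+\dots+e_{v_{r-1}}\le x$, then every $g_u$ is nonnegative, and*
$$\Delta_uf(x)\le g_u+\sum_{i=1}^{r-1}\Delta_uf(x-e_{v_i}),\qquad \sum_u(x_u-F_u)g_u\le\nabla_{v_1}f(x).$$

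PROOF. Replace variable $u$ by a sum of $y_u+1$ Boolean variables, called its copies, and expand using $z^2=z$. This assigns a nonnegative weight in $\mathbb R^m$ to each set of copies, with weight zero for sets of size greater than $r$. The value of $f$ on a set of copies is the total weight of its subsets.

Represent $x$ and $y$ by nested sets $X\subseteq Y$. For a copy $z\in X$ of $u$, the vector $\nabla_uf(x)$ is the total weight of the subsets of $X$ containing $z$. For a copy $z\notin X$ of $u$, the vector $\Delta_uf(x)$ is the total weight of the subsets of $X\cup\{z\}$ containing $z$. This proves (a).

The vector $D$ is the total weight of the subsets of $Y$ not contained in $X$. The sum in (b) counts those with exactly one element outside $X$. The two sums in (c) are nonnegative and add up to $\sum_uy_u\nabla_uf(y)-\sum_ux_u\nabla_uf(x)$. This expression counts each subset contributing to $D$ once per element, hence at most $r$ times.

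For (d), choose distinct copies $z_1,\dots,z_{r-1}\in X$ of $v_1,\dots,v_{r-1}$. For any further copy $z$ of $u$, inclusion–exclusion shows that $\{z_1,\dots,z_{r-1},z\}$ has weight $g_u$. Any other set of nonzero weight containing $z$ omits some $z_i$. Taking $z\notin X$ gives the first inequality. Letting $z$ range over $X\setminus\{z_1,\dots,z_{r-1}\}$ gives distinct subsets of $X$ containing $z_1$, which proves the second. □

The rank enters through the next two lemmas. The first says that few large costs fit into a given slack. Its proof is the standard maximum-determinant argument for barycentric spanners [2].

*Lemma 2. Let $\sigma>0$, let $z_1,\dots,z_n\in L$ be nonnegative, and let $t_1,\dots,t_n\ge0$. If $\sum_ut_uz_u\le\beta\sigma$, then $\sum_ut_u\lVert z_u\rVert_\sigma\le q\beta$.*

PROOF. The functionals $\ell_j(z)=z_j/\sigma_j$ span the dual of $L$. Choose $q$ of them, indexed by $B$, with the largest absolute determinant in a fixed basis. By Cramer's rule, every $\ell_j$ is a combination of these with coefficients in $[-1,1]$. Thus $\lVert z\rVert_\sigma\le\sum_{j\in B}\ell_j(z)$ for each nonnegative $z\in L$. It follows that $\sum_ut_u\lVert z_u\rVert_\sigma\le\sum_{j\in B}\ell_j(\sum_ut_uz_u)\le q\beta$. □

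*Lemma 3. Given $z=(z_1,\dots,z_n)$ with $z_u\in\mathbb Z_{\ge0}^m$ and a rational $\theta>0$, one can compute a list $\mathrm{Thr}(z,\theta)$ of at most $(2nm+1)^q$ sets that contains*
$$\{u:\lVert z_u\rVert_{s(x)}>\theta\}$$
*for every feasible $x$. The time is $(2nm+1)^q$ times a polynomial in the length of the data.*

PROOF. Every slack vector $\sigma$ lies in the $q$-dimensional affine space $k+\mathbf1+L$. The displayed set is determined by the signs of the $nm$ affine functions $(z_u)_j-\theta\sigma_j$ on this space. The maximum number $P(h,q)$ of sign patterns of $h$ affine functions in dimension $q$ satisfies
$$P(h,q)\le P(h-1,q)+2P(h-1,q-1),\qquad P(0,q)=P(h,0)=1.$$
Hence $P(h,q)\le(2h+1)^q$. To list the patterns, insert the functions one at a time and use linear programming to discard unrealizable patterns. □

### 3.2 New Balancing and Reconstruction Rules

We want to lower a seed by one unit so that its completion changes, while losing little information. Two requirements compete. The saving must be small compared with the existing slack, or too many new units can enter. Creating slack beforehand helps, but the units that remain must then be costly enough to recognize. The following rule reconciles these requirements. The vector $F$ records units that must be kept when the rule is applied repeatedly.

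THEOREM 3.1 (BALANCING RULE). *Let $Y$ be a seed of a solution $T$, and let $F$ be an integer vector with $0\le F\le Y$ that is not a seed of $T$. Put $\mu_u=\nabla_uf(Y)$. There are an integer vector $Q$ with $F\le Q\le Y$, an index $v$ with $Q_v>F_v$, and a position $p\in\{0,\dots,n\}$ such that, with $\sigma=s(Q-e_v)$:*

- *(B1) $Q$ is a seed of $T$, and $Q-e_v$ is not;*
- *(B2) $Q_u=Y_u$ for every $u<p$;*
- *(B3) for every $u>p$, either $Q_u=F_u$ or $\lVert\mu_u\rVert_\sigma>1/4$;*
- *(B4) if $p>0$, then $\mu_v\le s(Q)$.*

We call any such triple $(Q,v,p)$ *balanced for $(Y,F)$*.

PROOF. Call an integer vector $Q$ with $F\le Q\le Y$ *tidy* if
$$w<u,\quad Q_w<Y_w,\quad Q_u>F_u\qquad\Longrightarrow\qquad\lVert\mu_u\rVert_{s(Q)}>\tfrac12 .$$
The seed $Y$ is tidy. Among the tidy seeds of $T$, let $Q$ be the smallest when vectors are compared at their *last* differing coordinate. The set $U=\{u:Q_u>F_u\}$ is nonempty, because $F$ is not a seed. Define
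$$\lambda=\max\Bigl\{1,\ \min_{u\in U}\lVert\mu_u\rVert_{s(Q)}\Bigr\},\qquad v=\max\{u\in U:\lVert\mu_u\rVert_{s(Q)}\le\lambda\}.$$
By Lemma 1(a),
$$\sigma=s(Q)+\nabla_vf(Q)\le s(Q)+\mu_v\le2\lambda\,s(Q).\tag{2}$$
The choice of $v$ therefore gives
$$\lVert\mu_u\rVert_\sigma>\tfrac12\qquad\text{for all }u\in U\text{ with }u>v.\tag{3}$$

Consider
$$Q'=(Y_1,\dots,Y_{v-1},\ Q_v-1,\ Q_{v+1},\dots,Q_n).$$
We have $F\le Q-e_v\le Q'\le Y$, so $0<s(Q')\le\sigma$. If $w<u$, $Q'_w<Y_w$ and $Q'_u>F_u$, then $u>w\ge v$ and $u\in U$. Thus $Q'$ is tidy by (3). Since $Q'$ is smaller than $Q$ at their last differing coordinate, it is not a seed. By Property 2(1), neither is $Q-e_v$. This proves (B1).

If $\lambda>1$, set $p=0$. Every $u\in U$ has $\lVert\mu_u\rVert_{s(Q)}\ge\lambda$, so (2) gives (B3). Conditions (B2) and (B4) are vacuous.

If $\lambda=1$, set $p=\min(\{v\}\cup\{w:Q_w<Y_w\})$. Then (B2) and (B4) hold by construction. Let $u\in U$ with $u>p$. If $p=v$, then (3) gives (B3). Otherwise $Q_p<Y_p$, so tidiness gives $\lVert\mu_u\rVert_{s(Q)}>1/2$, and (2) gives $\lVert\mu_u\rVert_\sigma>1/4$. □

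*Example 1. Let $G$ consist of a clique on $[n-1]$ and an isolated vertex $n$, and let $2\le k\le n-2$. The maximal $k$-defective cliques are $[n-1]$ and the sets $T=A\cup\{n\}$ with $A\subseteq[n-1]$ and $|A|=k$. Removing the last vertex and completing sends all $\binom{n-1}{k}$ sets $T$ to the same solution. Now apply the proof above with $Y=T$ and $F=0$. If $A\ne[k]$, it chooses $Q=T$ and $v=\max A$, and completing $Q-e_v$ performs a single swap. If $A=[k]$, it first creates slack by taking $Q=\{n\}$, and only then removes vertex $n$.*

We next show that the coordinates after $p$ can be read from any feasible vector above $Q-e_v$, up to a bounded error.

*Lemma 4. Let $(Q,v,p)$ be balanced for $(Y,F)$, let $\sigma=s(Q-e_v)$, and let $S\ge Q-e_v$ be feasible. Put $H=\{u:\lVert\nabla_uf(S)\rVert_\sigma>1/8\}$. Then*
$$\sum_{u>p,\ u\in H}|Q_u-S_u|+\sum_{u>p,\ u\notin H}Q_u\le16qr+|F|+1.$$

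PROOF. Let $X=Q-e_v$, so that $F\le X\le Y$. Lemma 1(c), applied to $X\le S$, gives $\sum_u(S_u-X_u)\nabla_uf(S)\le r\sigma$. By Lemma 2,
$$\sum_{u\in H}(S_u-X_u)\le8qr.$$

Let $J=\{u>p:u\notin H,\ X_u>F_u\}$. For $u\in J$, condition (B3) gives $\lVert\nabla_uf(Y)\rVert_\sigma>1/4$, whereas $\lVert\nabla_uf(X)\rVert_\sigma\le\lVert\nabla_uf(S)\rVert_\sigma\le1/8$. Hence $\lVert\nabla_uf(Y)-\nabla_uf(X)\rVert_\sigma>1/8$. Lemma 1(c), applied to $X\le Y$, gives $\sum_uX_u(\nabla_uf(Y)-\nabla_uf(X))\le r\sigma$. By Lemma 2,
$$\sum_{u\in J}X_u\le8qr.$$

Every $u>p$ outside $H\cup J$ has $X_u=F_u$, so these indices contribute at most $|F|$. Replacing $X$ by $Q$ adds at most one. □

For the coordinates before $p$, one earlier solution need not suffice. We apply the balancing rule $r-1$ times and take the coordinatewise minimum of the resulting solutions.

Call a solution *initial* if it has a seed $F$ with $|F|\le r-2$. For a solution $T$ that is not initial, put $Q^0=T$ and $F^0=0$. For $i=1,\dots,r-1$, choose any triple $(Q^i,v_i,p_i)$ balanced for $(Q^{i-1},F^{i-1})$, and set
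$$F^i=F^{i-1}+e_{v_i},\qquad S^i=\mathrm{comp}(Q^i-e_{v_i}).\tag{4}$$
Theorem 3.1 applies at every step, because $Q^{i-1}$ is a seed, $F^{i-1}\le Q^{i-1}$, and $|F^{i-1}|\le r-2$. We call $(S^1,\dots,S^{r-1})$ a *parent tuple* of $T$. By Property 2(2), every $S^i$ satisfies $S^i\succ T$.

*Lemma 5. In this construction, let $p=\min_ip_i$, $\rho=s(Q^{r-1})$ and $M_u=\min_iS^i_u$. With $g_u$ as in (1), put $H'=\{u:\lVert g_u\rVert_\rho>1/2\}$. Then*
$$\sum_{u<p,\ u\notin H'}|T_u-M_u|+\sum_{u<p,\ u\in H'}T_u\le5qr.$$

PROOF. We may assume $p>0$, so that every $p_i$ is positive. Write $Q=Q^{r-1}$ and $F=F^{r-1}$. By (B2), $Q_u=T_u$ for all $u<p$. By Lemma 1(a) and (B4),
$$\nabla_{v_i}f(Q)\le\nabla_{v_i}f(Q^{i-1})\le s(Q^i)\le\rho\qquad\text{for all }i.\tag{5}$$
In particular, $s(Q-e_{v_i})\le2\rho$.

First consider the indices in $H'$. Lemma 1(d) and (5) give $\sum_u(Q_u-F_u)g_u\le\rho$. By Lemma 2,
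$$\sum_{u\in H'}(Q_u-F_u)\le2q.\tag{6}$$

For the other indices, put $t_u=\max\{M_u-Q_u,0\}$ and $z_u=\sum_i\Delta_uf(Q-e_{v_i})$. We have $S^i\ge Q-e_{v_i}$ and $t_u\le S^i_u-(Q-e_{v_i})_u$. Applying Lemma 1(b) for each $i$ and summing gives
$$\sum_ut_uz_u\le\sum_is(Q-e_{v_i})\le2(r-1)\rho.$$
Suppose that $u<p$, $u\notin H'$ and $t_u>0$. Then $Q_u<M_u\le c_u$, and $Q+e_u$ is infeasible by Property 2(3). Thus $\lVert\Delta_uf(Q)\rVert_\rho\ge1$. Lemma 1(d) gives $\Delta_uf(Q)\le g_u+z_u$, so $\lVert z_u\rVert_\rho\ge1/2$. By Lemma 2,
$$\sum_{u<p,\ u\notin H'}t_u\le4q(r-1).\tag{7}$$

Finally, $M\ge Q-F$ implies $|Q_u-M_u|\le t_u+F_u$. By (6) and (7), the sum in the statement is at most $2q+4q(r-1)+(r-1)\le5qr$. □

### 3.3 Implementation of the Framework

Lemmas 4 and 5 describe a seed of $T$, apart from coordinate $p$, up to a total error of $22qr$. Algorithm 1 tries all such descriptions.

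**Algorithm 1:** Cand$(S^1,\dots,S^{r-1})$

```
Input: r−1 solutions, not necessarily distinct
Output: A list of solutions
1  M ← coordinatewise minimum of S^1, ..., S^(r−1);  List ← ∅
2  foreach b ∈ [r−1], p ∈ {0,...,n}, (v_1,...,v_(r−1)) ∈ [n]^(r−1) do
3      compute g_1, ..., g_n by Eq. (1)
4      foreach H ∈ Thr((∇_u f(S^b))_u, 1/8), H' ∈ Thr((g_u)_u, 1/2) do
5          Z ← 0
6          Z_u ← M_u    for all u < p with u ∉ H'
7          Z_u ← S^b_u  for all u > p with u ∈ H
8          foreach feasible x with |x − Z| ≤ 22qr do
9              if p > 0 then raise x_p as far as feasibility allows
10             add comp(x) to List
11 return List
```

THEOREM 3.2 (RECONSTRUCTION). *For a budget system of rank $q$ and degree at most $r\ge2$, Algorithm 1 returns $(n+m)^{O(qr)}$ solutions in $I^{O(qr)}$ time. If $T$ is a solution that is not initial and $(S^1,\dots,S^{r-1})$ is any parent tuple of $T$, then $S^i\succ T$ for all $i$, and $T\in\mathrm{Cand}(S^1,\dots,S^{r-1})$.*

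PROOF. The loops range over at most
$$(r-1)(n+1)\,n^{r-1}\,(2nm+1)^{2q}\,(2n+1)^{22qr}$$
choices. Each $g_u$ requires $2^r$ evaluations of $f$, and all evaluated values have length polynomial in $I$ and $r$. Together with Lemma 3, this gives the size and time bounds.

We have already seen that $S^i\succ T$. Take the indices $v_i$ from (4), and choose $b$ such that $p=p_b$ is the smallest of the $p_i$. Let $H$ be the set of Lemma 4 for $(Q^b,v_b,p_b)$ and $S^b$. Let $H'$ be the set of Lemma 5. By Lemma 3, line 4 tries both sets. Let $Z$ be the resulting vector.

For $u<p$, we have $Q^b_u=T_u$. Since $|F^{b-1}|\le r-2$, the two lemmas give
$$\sum_{u\ne p}|Q^b_u-Z_u|\le5qr+(16qr+r-1)\le22qr.$$
If $p=0$, line 8 tries the seed $Q^b$ itself. If $p>0$, it tries $Q^b$ with coordinate $p$ set to zero. Line 9 then produces the same vector as raising coordinate $p$ of $Q^b$, which is a seed by Property 2(3). In both cases, line 10 adds $T$. □

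Algorithm 2 combines this theorem with a priority queue, as Johnson, Yannakakis and Papadimitriou [12] did for independent sets.

**Algorithm 2:** Lexicographic Search

```
Input: A budget system of degree at most r
Output: All solutions, in decreasing lexicographic order
1  Pool ← {comp(F) : F feasible, |F| ≤ r−2};  Done ← ∅
2  while Pool ≠ ∅ do
3      move the lexicographically largest T from Pool to Done;  output T
4      foreach (r−1)-tuple over Done in which T occurs do
5          insert into Pool the members of Cand(tuple) not in Done
```

### 3.4 Complexity Analysis

THEOREM 3.3. *For a budget system of rank $q$ and degree at most $r\ge2$, Algorithm 2 lists every solution exactly once, in decreasing lexicographic order. The first output takes $I^{O(qr)}$ time. The time from the $t$-th output to the next output, or to termination, is at most $t^{r-2}I^{O(qr)}$. In particular, the algorithm runs in incremental polynomial time for fixed $q$ and $r$.*

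PROOF. Suppose that Done consists of the $t$ lexicographically largest solutions, and that $T$ is the next one. If $T$ is initial, it entered Pool in line 1. Otherwise, all members of a parent tuple of $T$ lie in Done. That tuple has been processed, so $T$ lies in Pool by Theorem 3.2. Since Pool contains only solutions outside Done, the next output is $T$. Correctness follows by induction.

Line 1 considers at most $(n+1)^{r-2}$ vectors. After the $t$-th output, line 4 considers at most $(r-1)t^{r-2}$ tuples, each costing $I^{O(qr)}$. We store Pool and Done in binary tries, so each dictionary operation takes time polynomial in $I$. □

**Remark.** For cliques, every slack equals $1$ and every $\mu_u$ equals $0$. The tidy vectors are then the prefixes of $T$, and $H'$ consists of the non-neighbors of $v$. The construction becomes the classical exchange of [12, 18], with no error to correct.

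## 4 The Polynomial-Space Algorithm

Throughout this section, $r=2$. The only initial solution is $\mathrm{comp}(0)$, which we call the *root*, and a parent tuple is a single solution. If a parent can be computed efficiently, reverse search [1] removes the need to store earlier solutions.

### 4.1 Finding a Parent

The proof of Theorem 3.1 minimizes over a potentially exponential set. However, Theorem 3.2 accepts any balanced triple, and one can be found directly.

*Lemma 6. For every solution $T$ other than the root, a triple balanced for $(T,0)$ can be found deterministically in $I^{O(q)}$ time.*

PROOF. Let $(Q,v,p)$ be a balanced triple, which exists by Theorem 3.1. Put $\mu_u=\nabla_uf(T)$, $\sigma=s(Q-e_v)$ and $K=\{u:\lVert\mu_u\rVert_\sigma>1/4\}$. Lemma 1(c) gives $\sum_u(T_u-Q_u)\mu_u\le2s(Q)\le2\sigma$. By Lemma 2,
$$\sum_{u\in K}(T_u-Q_u)\le8q.$$
Moreover, $Q_u=T_u$ for $u<p$, and $Q_u=0$ for $u>p$ outside $K$. Since $K\in\mathrm{Thr}(\mu,1/4)$, we can list $(n+m)^{O(q)}$ choices that include $v$, $p$ and all coordinates of $Q$ other than $p$. Discard choices that cannot satisfy $e_v\le Q\le T$.

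If $p=0$, test (B1)–(B4) directly. Otherwise, it remains to choose $t=Q_p$ in the interval of values for which $e_v\le Q\le T$. Condition (B2) does not depend on $t$. The condition that $Q$ is a seed and condition (B3) both remain true when $t$ increases. The condition that $Q-e_v$ is not a seed and condition (B4) both remain true when $t$ decreases.

Thus, if any $t$ works, so does the smallest $t$ satisfying the first pair of conditions. Find this value by binary search and test it. Return the first balanced triple found. □

For the triple returned by Lemma 6, define $\mathrm{Parent}(T)=\mathrm{comp}(Q-e_v)$. The *children* of $S$ are the non-root solutions $T$ with $\mathrm{Parent}(T)=S$.

### 4.2 The Reverse Search Algorithm

Algorithm 3 traverses the parent relation without a stack. It uses Uno's technique of alternating the output position with the parity of the depth [19].

**Algorithm 3:** Reverse Search for Quadratic Budgets

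```
Input: A budget system of degree at most 2
Output: All solutions
1  S ← comp(0);  even ← true;  last ← nil;  output S
2  loop
3      T ← the lexicographically largest child of S
           (restricted to children smaller than last if last ≠ nil)
4      if T exists then
5          S ← T;  last ← nil;  even ← not even
6          if even then output S
7      else
8          if not even then output S
9          if S is the root then stop
10         last ← S;  S ← Parent(S);  even ← not even
```

THEOREM 4.1. *For a budget system of rank $q$ and degree at most two, Algorithm 3 lists every solution exactly once, with delay and space $I^{O(q)}$.*

PROOF. Since $\mathrm{Parent}(T)\succ T$, the parent relation forms a tree on all solutions, rooted at $\mathrm{comp}(0)$. By Theorem 3.2, every child of $S$ lies in $\mathrm{Cand}(S)$. Line 3 can therefore be performed by computing the parent of each non-root candidate. By Lemma 6, one iteration takes $I^{O(q)}$ time and space. Only two solutions and one bit are kept between iterations.

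The loop is a depth-first traversal. It outputs solutions of even depth on first entry and solutions of odd depth on final exit, so each solution appears once. Every iteration that starts at odd depth produces an output, and the parity changes with every move. Hence the delay is at most two iterations. □

## 5 Applications and Limits

### 5.1 Applications

We identify vertex sets with $0/1$ vectors.

*Corollary 1 (Defective cliques). Consider a fixed number of graphs on a common vertex set. Each graph has nonnegative integer costs on its vertices and missing edges, and its own budget. The maximal sets that respect all budgets can be listed with polynomial delay and polynomial space. For one unweighted graph with $N$ maximal $k$-defective cliques, a maximum one can be found in $N\cdot n^{O(1)}$ time using $O(n)$ words besides the graph, uniformly in $k$.*

PROOF. Each graph contributes one quadratic inequality, so Theorem 4.1 applies. For the last statement, use $\sum_{uv\notin E}x_ux_v\le k$, evaluate it directly from the graph, and keep the largest output. With one inequality, the sets in Lemma 3 are prefixes of a sorted order. All lists in Algorithm 1 and Lemma 6 can then be scanned by a constant number of nested loops, without being stored. This requires a constant number of vectors. □

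In an uncertain graph, each edge $e$ has a rational probability $\pi_e\in(0,1]$. For rational $\eta\in(0,1]$, an *$\eta$-clique* is a clique whose edge probabilities have product at least $\eta$ [16].

*Corollary 2 (Uncertain graphs). The maximal $\eta$-cliques of an uncertain graph can be listed with polynomial delay and polynomial space.*

PROOF. Let $D$ be the product of the denominators of $\eta$ and all $\pi_e$, and let $W=(n^2+3)D$. In polynomial time, compute nonnegative integers $w_e$ and $k$ with
$$W\ln(1/\pi_e)-2\le w_e\le W\ln(1/\pi_e),\qquad W\ln(1/\eta)\le k\le W\ln(1/\eta)+2.$$
Give each edge $e$ cost $w_e$ and each non-edge cost $k+1$. Every $\eta$-clique has cost at most $k$.

If a clique has probability $\pi<\eta$, then $\ln(\eta/\pi)\ge\eta-\pi\ge1/D$. Its cost is therefore at least $W\ln(1/\eta)+(n^2+3)-n^2>k$. Thus one quadratic inequality describes exactly the $\eta$-cliques, and Theorem 4.1 applies. □

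*Corollary 3 (Hypergraphs). Fix $r$. Given a hypergraph with nonempty edges of size at most $r$, nonnegative integer edge weights, and a threshold, each of the following families can be listed in incremental polynomial time:*

- *the maximal vertex sets that contain edges of total weight at most the threshold;*
- *the minimal vertex sets that meet edges of total weight at least the threshold.*

PROOF. For the first family, apply Theorem 3.3 to $\sum_ew_e\prod_{u\in e}x_u$. The second follows by taking complements and subtracting the threshold from the total weight. □

The first family includes the maximal $k$-defective cliques of an $r$-uniform hypergraph, and the maximal vertex sets of a graph that contain at most $k$ copies of a fixed pattern. In both cases, $k$ is part of the input.

### 5.2 The Role of the Hypotheses

*Hypergraph dualization* asks for all minimal vertex sets that meet every edge of a hypergraph. No output-polynomial algorithm for it is known.

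THEOREM 5.1. *An output-polynomial algorithm for all linear budget systems, or for all budget systems of rank one, would give an output-polynomial algorithm for hypergraph dualization. If negative coefficients are allowed, then no output-polynomial algorithm exists unless P = NP, even for one quadratic polynomial that is nondecreasing on $\{0,1\}^n$.*

PROOF. Over $\{0,1\}^n$, the complements of the minimal transversals are the solutions of the linear system $\sum_{u\in e}x_u\le|e|-1$, with one inequality per edge. They are also the solutions of the single inequality $\sum_e\prod_{u\in e}x_u\le0$. These standard encodings prove the first statement.

For the second, we adapt the independent-set reduction used for infeasible vectors of linear systems (see [3]). Given a graph $G=([n],E)$ and $2\le t\le n$, let
$$h(y)=\sum_uy_u+t\sum_{uv\in E}y_uy_v .$$
The polynomial $f(x)=h(\mathbf1)-h(\mathbf1-x)$ is quadratic and nondecreasing on $\{0,1\}^n$. The maximal vectors with $f(x)\le h(\mathbf1)-t$ are the complements of the minimal vectors with $h(y)\ge t$. The latter are exactly the edges of $G$ and its independent sets of size $t$.

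Hence there are exactly $|E|$ solutions if and only if $G$ has no independent set of size $t$. Running an output-polynomial algorithm for the time allowed for $|E|$ outputs would decide this NP-complete problem. □

## 6 Related Works

**Defective clique search.** Chang [5], Dai et al. [6] and Yang et al. [20] successively lowered the exponential base of branch-and-bound search for a maximum $k$-defective clique. Luo et al. [14] obtained a base independent of $k$ at the price of a factor exponential in $k$. These worst-case bounds are of a different kind from ours, which depend on the number of solutions of the given instance. For listing, Dai et al. [7] gave a reverse search with polynomial delay for constant $k$, and Jiddou and Manoussakis [11] developed parameterized algorithms based on degeneracy. Mukherjee, Xu and Tirthapura [16] studied maximal cliques of uncertain graphs and gave an exponential worst-case bound.

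**Maximal solutions of monotone systems.** Lawler, Lenstra and Rinnooy Kan [13] extended the method of Tsukiyama et al. [18] to other independence systems. Eiter and Gottlob [8] showed how to find a new minimal transversal from the known ones when edges have bounded size. Their setting is the zero-budget case of Corollary 3. Polynomial delay is, to our knowledge, not known even in that case for edges of size three; see [15, 17] for recent work.

The closest general results are those of Boros et al. on partial transversals [4] and linear systems [3], and those of Elbassioni on polynomial and other nonlinear inequalities [9]. They bound the number of minimal infeasible points in terms of the number of solutions, and then generate both families by quasi-polynomial dualization. That approach also applies to systems of unbounded rank. Ours needs bounded rank and degree, but generates only solutions and avoids dualization.

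## 7 Conclusion

We have shown that the maximal integer solutions of nonnegative polynomial systems of fixed degree and rank can be listed in incremental polynomial time. In the quadratic case, polynomial delay and polynomial space can be achieved together. Both results follow from a balancing rule that lets each solution be reconstructed from a bounded number of earlier ones. It remains open whether output-polynomial time and polynomial space can be combined for degree three and higher, and whether the candidate lists can be made small enough for practical use.

## References

[1] D. Avis and K. Fukuda. 1996. Reverse search for enumeration. *Discrete Appl. Math.* 65, 21–46.

[2] B. Awerbuch and R. Kleinberg. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 1, 97–114.

[3] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan, and K. Makino. 2002. Dual-bounded generating problems: All minimal integer solutions for a monotone system of linear inequalities. *SIAM J. Comput.* 31, 5, 1624–1643.

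[4] E. Boros, V. Gurvich, L. Khachiyan, and K. Makino. 2001. Dual-bounded generating problems: Partial and multiple transversals of a hypergraph. *SIAM J. Comput.* 30, 6, 2036–2050.

[5] L. Chang. 2023. Efficient maximum $k$-defective clique computation with improved time complexity. *Proc. ACM Manag. Data* 1, 3, Article 209.

[6] Q. Dai, R.-H. Li, D. Cui, and G. Wang. 2024. Theoretically and practically efficient maximum defective clique search. *Proc. ACM Manag. Data* 2, 4, Article 206.

[7] Q. Dai, R.-H. Li, M. Liao, and G. Wang. 2023. Maximal defective clique enumeration. *Proc. ACM Manag. Data* 1, 1, Article 77.

[8] T. Eiter and G. Gottlob. 1995. Identifying the minimal transversals of a hypergraph and related problems. *SIAM J. Comput.* 24, 6, 1278–1304.

[9] K. Elbassioni. 2024. Dual bounded generation: Polynomial, second-order cone and positive semidefinite matrix inequalities. arXiv:2407.02201.

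[10] M. L. Fredman and L. Khachiyan. 1996. On the complexity of dualization of monotone disjunctive normal forms. *J. Algorithms* 21, 3, 618–628.

[11] M. Jiddou and G. Manoussakis. 2025. Efficient enumeration of $k$-plexes and $k$-defective cliques. In *IPEC*, LIPIcs 358, Article 22.

[12] D. S. Johnson, M. Yannakakis, and C. H. Papadimitriou. 1988. On generating all maximal independent sets. *Inf. Process. Lett.* 27, 3, 119–123.

[13] E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. 1980. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM J. Comput.* 9, 3, 558–565.

[14] C. Luo, Y. Zhou, Z. Wang, and M. Xiao. 2024. A faster branching algorithm for the maximum $k$-defective clique problem. arXiv:2407.16588.

[15] A. Mary. 2026. Lower bounds for minimal-transversal enumeration of bounded-dimension hypergraphs and the maximum minimal hitting set problem. arXiv:2610.28012.

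[16] A. P. Mukherjee, P. Xu, and S. Tirthapura. 2015. Mining maximal cliques from an uncertain graph. In *ICDE*.

[17] M. Schirneck. 2026. Transversal rank, conformality and enumeration. arXiv:2603.06402.

[18] S. Tsukiyama, M. Ide, H. Ariyoshi, and I. Shirakawa. 1977. A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.* 6, 3, 505–517.

[19] T. Uno. 2003. *Two General Methods to Reduce Delay and Change of Enumeration Algorithms*. Technical Report NII-2003-004E, National Institute of Informatics.

[20] K. Yang, K. Yu, S. Liu, and Z. Gu. 2026. Revisiting the maximum defective clique problem: Faster branching and a tighter upper bound. arXiv:2605.16948.

[21] H. Yu, A. Paccanaro, V. Trifonov, and M. Gerstein. 2006. Predicting interactions in protein networks by completing defective cliques. *Bioinformatics* 22, 7, 823–829.
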